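# Isotone delays and parallel asynchronous iterations beyond the Chazan–Miranker condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study asynchronous iterations with unbounded delays in which the label of the value read for each component is common to all processors and never decreases. For an irreducible matrix $A$, we prove that the Chazan–Miranker condition $\rho(|A|)<1$ remains sharp in this model if and only if the signs of the nonzero entries of $A$ agree with those of a matrix of rank at most two. For every other sign pattern, convergence holds beyond the classical limit, also for nonlinear mappings whose slopes lie between zero and the entries of the matrix. For a class of diagonally scaled, off-diagonally antitone systems on a connected undirected graph, the classical stepsize limit of the asynchronous Richardson method can be exceeded if and only if the graph has circular chromatic number at least four. Deciding convergence of linear iterations in this model is coNP-hard.

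## 1. INTRODUCTION

This paper concerns asynchronous iterative methods with isotone delays. In [1], El Baz solves off-diagonally antitone systems by asynchronous relaxation and by an asynchronous Richardson method. His model differs in one respect from the totally asynchronous model (see [2] and [3]): the label $d_j(p)$ of the value of component $j$ read at step $p$ must be isotone in $p$. Delays may still be unbounded, and a processor may read an old value of its own component. One may think of components written through unbounded first-in first-out buffers into a common memory, of which each update reads a snapshot. In [1] this requirement serves to make the iterates monotone. We ask whether it also enlarges the set of convergent methods, and in particular whether it permits a larger stepsize.

Without the requirement, the theory is classical. Chazan and Miranker [4] proved that all asynchronous iterations relative to $x\mapsto Ax+b$ converge if and only if $\rho(|A|)<1$. Nonlinear versions of the sufficiency part are in [2] and [5], and refinements of the necessity part are in [6] and [7]. The resulting stepsize range for Richardson's method is discussed in [8]. Other analyses restrict the age of the data or randomize the updates (see [3, Chapter 7], [9] and [10]). We do neither.

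We determine, for irreducible matrices, exactly when isotone delays improve on the classical condition and on the classical rate per macro-iteration. The answer depends only on the sign pattern. To our knowledge, neither this criterion nor the failure of the necessity part in the model of [1] has been noted before.

The proof of convergence measures whole trajectories by a seminorm which isotone delays cannot increase. This seminorm is built from the truncated variation of Łochowski [11]. The passage from interlaced events to points on a circle is akin to the known link between resource scheduling and circular colorings [12].

## 2. PARALLEL ASYNCHRONOUS ITERATIONS WITH ISOTONE DELAYS

Let $D\subset R^n$ be a product of nonempty closed intervals, bounded or not, and let $G:D\to D$. A *schedule* consists of nonempty sets $h^p\subset\{1,\dots,n\}$ and integers $d_j(p)$, $p=0,1,\dots$, such that:

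- each index belongs to infinitely many sets $h^p$;
- $0\le d_j(p)\le p$, the function $d_j$ is isotone, and $d_j(p)\to\infty$.

As in [1], the asynchronous iteration starting from $x^0\in D$ is

$$x_i^{p+1}=G_i(x_1^{d_1(p)},\dots,x_n^{d_n(p)})\ \text{ if } i\in h^p,\qquad x_i^{p+1}=x_i^p\ \text{ if } i\notin h^p. \tag{1}$$

Let $\ell_j(p)$ be the last step before $p$ at which component $j$ was updated, or $-1$ if there is none. Put $\psi_j(p)=\ell_j(d_j(p))$. The macro-iterations begin at the steps

$$p_0=0,\qquad p_{k+1}=\min\{p:\psi_j(p)\ge p_k\text{ for all }j\}. \tag{2}$$

For positive weights $w_j$ we write $\|x\|_w^2=\sum_jw_jx_j^2$. The unit basis vectors are denoted by $e^j$.

**Definition 2.1.** A mapping $G:D\to R^n$ is *dominated by* the matrix $A$ if $G_i(x+te^j)-G_i(x)$ lies between $0$ and $ta_{ij}$ whenever $t>0$ and $x,\,x+te^j\in D$.

**Definition 2.2.** Let $K$ be a set of positions $(i,j)$ with $a_{ij}\ne0$. We call $K$ *circular* if there are real numbers $\xi_i,\zeta_j$ such that

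$$a_{ij}\sin\pi(\xi_i-\zeta_j)>0\quad\text{for all }(i,j)\in K. \tag{3}$$

We call $K$ *connected* if it is the edge set of a connected bipartite graph, with row indices on one side and column indices on the other. The matrix $A$ is *circular* if the set of all its nonzero positions is circular.

A matrix has rank at most two exactly when its entries have the form $\det(X_i,Z_j)$ with $X_i,Z_j\in R^2$. Passing to polar coordinates, we see that $A$ is circular if and only if some matrix $B$ of rank at most two satisfies $a_{ij}b_{ij}>0$ whenever $a_{ij}\ne0$.

The next two propositions form our main result.

**Proposition 2.1.** Let $A$ be irreducible, not circular, and normalized by $\rho(|A|)=1$. There exist $\theta\in(0,1)$ and positive weights $w_j$, depending only on $A$, with the following property. If $\kappa>0$, $q=\kappa\theta<1$, and $G:D\to D$ is dominated by $\kappa A$, then $G$ has a unique fixed point $x^*$. Moreover, for every schedule and every $x^0\in D$,

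$$\|x^p-x^*\|_w\le\frac{q^k}{1-q}\,\|G(x^0)-x^0\|_w\quad\text{for all }p\ge p_k. \tag{4}$$

Proof: see Sections 6.1 to 6.4.

**Proposition 2.2.** Let $A$ be irreducible and circular, and put $\rho=\rho(|A|)$. Let $G(x)=Ax+b$ on $R^n$, where $b$ has positive components, and let $x^0=0$.

(a) If $\rho\ge1$, there is a schedule with bounded delays for which (1) does not converge.

(b) If $0<q<\rho<1$, there is a schedule with bounded delays for which $\sup_{p\ge p_k}\|x^p-x^*\|$ is not $O(q^k)$, where $x^*$ is the fixed point.

Proof: see Section 6.5.

In Proposition 2.1 the classical theory requires $\kappa<1$ and gives the rate $\kappa$. Here $\kappa$ may exceed $1$, and the rate is $\kappa\theta$. Proposition 2.2 shows that for circular matrices neither improvement is possible.

The gain is independent of $n$ when the obstructions to circularity are local.

**Proposition 2.3.** Let the row sums and column sums of $|A|$ be at most $1$. Suppose that $K_1,\dots,K_s$ are connected, noncircular sets of positions, each with at most $m$ rows and $m$ columns. Suppose also that every column belongs to exactly one of these sets, and that $|a_{ij}|\ge a>0$ on them. Then the conclusion of Proposition 2.1 holds with $w_j=1$ and $\theta^2=1-a/(72m^6)$.

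Proof: see Section 6.4.

Every matrix of order at most three is circular. It suffices to check this for order three and nonzero entries. Up to sign, the rows then use at most three of four possible patterns. After changes of sign of rows and columns, these are among $(+,+,+)$, $(+,+,-)$ and $(+,-,-)$, which are the signs of $(t-1,t-2,t-3)$ for suitable $t$.

Proposition 3.1 below shows that the matrix of order four with $-1/4$ on the diagonal and $1/4$ elsewhere is not circular. It has $\rho(|A|)=1$, yet all its iterations (1) converge.

## 3. THE STEPSIZE OF THE ASYNCHRONOUS RICHARDSON METHOD

We now apply these results to $F(x)=0$, solved by (1) with the mapping $H(x)=x-\omega F(x)$. In [1] the stepsize is small enough for $H$ to be isotone. We consider larger stepsizes.

**Assumption 3.1.** $J$ is a nonnegative matrix of order $n\ge2$, and $J_{ij}>0$ exactly when $i$ and $j$ are adjacent in a connected simple graph $\Gamma$. The number $\beta\ge1$ satisfies $\beta+\rho(J)<2$. The mapping $F:R^n\to R^n$ satisfies, for all $x$, all $t>0$ and all $j\ne i$,

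$$t\le F_i(x+te^i)-F_i(x)\le\beta t,\qquad -J_{ij}t\le F_i(x+te^j)-F_i(x)\le0. \tag{5}$$

Such a mapping is off-diagonally antitone and diagonally isotone. The classical stepsize limit is

$$\omega_0=\frac{2}{\beta+\rho(J)}>1. \tag{6}$$

The *circular chromatic number* $\chi_c(\Gamma)$ is the infimum of the lengths of the circles on which the vertices can be placed with adjacent vertices at distance at least one. It satisfies $\chi-1<\chi_c\le\chi$, where $\chi$ is the chromatic number, and it equals $m$ for the complete graph on $m$ vertices (see [13] and [14]).

**Proposition 3.1.** Let $\Gamma$ be a simple graph with at least one edge. Let $A$ have a negative diagonal, positive entries at the positions of adjacent vertices, and zeros elsewhere. Then $A$ is circular if and only if $\chi_c(\Gamma)<4$.

**Proposition 3.2.** Let $J$, $\beta$ and $\Gamma$ be as in Assumption 3.1.

(a) If $\chi_c(\Gamma)\ge4$, there is $\omega_1>\omega_0$, depending only on $J$ and $\beta$, with the following property. For every $F$ satisfying (5) and every $\omega\in(0,\omega_1)$, all iterations (1) relative to $H$ converge to the unique zero of $F$.

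(b) If $\chi_c(\Gamma)<4$, let $F(x)=(\beta I-J)x-b$, where $b$ has positive components. For every $\omega\ge\omega_0$ there is a schedule with bounded delays for which the iteration relative to $H$, starting from the subsolution $0$, does not converge.

Proofs: see Section 6.6.

## 4. APPLICATION TO NETWORKS AND GRIDS

Consider the network flow problem of [1, Section 4] with strictly convex quadratic arc costs on a connected network. Fix the price of the destination, and divide each remaining dual equation by its diagonal coefficient. Suppose that the remaining nodes, at least two in number, form a connected graph $\Gamma$. Then Assumption 3.1 holds with $\beta=1$.

The classical limit is sharp for every three-colorable $\Gamma$. This includes rectangular and triangular grids. The limit can be exceeded as soon as $\Gamma$ contains four mutually adjacent nodes, or needs five colors.

For the nine-point stencil the gain can be independent of the grid size. Take a rectangular grid with an even number of nodes along each side. Let $\beta=1$, and let $J_{ij}=r/8$ for neighboring nodes, where $0<r<1$ is fixed. For $\omega>1$, the mapping $H$ is dominated by $(1-\omega)I+\omega J$, whose absolute row and column sums are at most $\kappa=\omega-1+\omega r$.

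The grid splits into cells of four mutually adjacent nodes. By Proposition 3.1, the sixteen positions of each cell form a noncircular set. Proposition 2.3 therefore gives convergence whenever

$$\kappa^2\left(1-\frac{\min\{\omega-1,\ \omega r/8\}}{72\cdot4^6\,\kappa}\right)<1. \tag{7}$$

At $\omega=2/(1+r)$ we have $\kappa=1$. Hence (7) holds on a neighborhood of this value that depends only on $r$. In contrast, $\omega_0$ tends to $2/(1+r)$ as both sides of the grid grow.

Finally, the classical condition can be tested in polynomial time, whereas isotone delays lead to a hard problem.

**Proposition 4.1.** It is coNP-hard to decide, for an irreducible rational matrix $A$ with $\rho(|A|)=1$, whether (1) converges for every schedule when $G(x)=Ax+(1,\dots,1)^T$ and $x^0=0$.

Proof: see Section 6.7.

## 5. CONCLUSIONS

For irreducible matrices, the isotonicity requirement of [1] improves the convergence condition exactly when the sign pattern cannot be realized in rank two. For Richardson's method under Assumption 3.1, the dividing line is circular chromatic number four. Our constants are small and have not been optimized, and we have not determined the exact convergence limit in the noncircular case.

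It is essential that the labels $d_j(p)$ be common to all processors. If each reader $i$ has its own isotone labels, then recurrence (19) below can be realized for any $A$, with $l_{ij}=1$ for negative entries and $l_{ij}=2$ for positive ones. The argument of Section 6.5 then shows that the classical condition is necessary for every irreducible matrix.

## 6. APPENDIX

### 6.1. A seminorm on trajectories

We extend a finite real sequence $v=(v(0),\dots,v(N-1))$ periodically to all integers. A *sign sequence* is an $N$-periodic sequence $\sigma$ with values $\pm1$. It *switches* at $t$ if $\sigma(t)\ne\sigma(t-1)$, and $W(\sigma)$ denotes the number of its switches in one period. For $\lambda>0$ put

$$V_\lambda(v,\sigma)=\sum_{t=0}^{N-1}\sigma(t)\big(v(t+1)-v(t)\big)-\lambda W(\sigma),$$

$$T_\lambda(v)=\max_\sigma V_\lambda(v,\sigma),\qquad \Phi(v)=\int_0^\infty T_\lambda(v)\,d\lambda .$$

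We have

$$T_\lambda(v)=\max\sum_{k=1}^{M}\big(|v(t_{k+1})-v(t_k)|-\lambda\big), \tag{8}$$

where the maximum is over $M\ge0$ and $0\le t_1<\dots<t_M<N$, with $t_{M+1}=t_1+N$. For one inequality, take as the $t_k$ the switches of $\sigma$. For the other, let $\sigma$ have the sign of $v(t_{k+1})-v(t_k)$ on $[t_k,t_{k+1})$, so that $W(\sigma)\le M$.

We use three consequences.

(P1) $T_\lambda(v)$ is nonnegative, is convex in $v$ and in $\lambda$, and vanishes for $\lambda\ge\max v-\min v$. Also $T_\lambda(cv)=|c|T_{\lambda/|c|}(v)$ for $c\ne0$. Hence $\Phi$ is convex and $\Phi(cv)=c^2\Phi(v)$, so $\Phi^{1/2}$ is a seminorm.

(P2) By (8), $\Phi$ does not increase when terms of $v$ are deleted or repeated in place.

(P3) A two-term sequence has $T_\lambda(a,b)=2\max\{|a-b|-\lambda,0\}$, so $\Phi(a,b)=(a-b)^2$. By (P2), $(v(s)-v(t))^2\le\Phi(v)$ for all $s,t$.

For a finite sequence $v$ in $R^n$ with component sequences $v_j$, define the seminorm $[v]_w$ by $[v]_w^2=\sum_jw_j\Phi(v_j)$. We write $G(v)$ for the sequence of images.

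**Lemma 6.1.** Let $G:D\to D$ and $q<1$. Suppose that $[G(v)]_w\le q[v]_w$ for every finite sequence $v$ in $D$. Then $G$ has a unique fixed point, and (4) holds.

Proof: By (P3), $G$ is a contraction for $\|\cdot\|_w$, so it has a unique fixed point $x^*$.

Let $v^p$ be the argument of $G$ in (1). Put $y^p=G(v^p)$ for $p\ge0$, $y^{-1}=x^0$, and $p_{-1}=-1$. Then

$$x_j^p=y_j^{\ell_j(p)},\qquad v_j^p=y_j^{\psi_j(p)},\qquad \psi_j(p)\le\ell_j(p)<p.$$

The function $\psi_j$ is isotone, and $\psi_j(p)\ge p_{k-1}$ for $p\ge p_k$. Thus (P2), applied to each component, gives for $k\ge0$ and $P\ge p_k$

$$[(y^{p_k},\dots,y^P)]_w\le q\,[(v^{p_k},\dots,v^P)]_w\le q\,[(y^{p_{k-1}},\dots,y^P)]_w. \tag{9}$$

The sequence $(y^{-1},\dots,y^P)$ is the sum of $(y^0,y^0,y^1,\dots,y^P)$ and $(x^0-y^0,0,\dots,0)$, and $y^0=G(x^0)$. By (P1)–(P3) and (9) with $k=0$,

$$[(y^{-1},\dots,y^P)]_w\le\|G(x^0)-x^0\|_w+q\,[(y^{-1},\dots,y^P)]_w .$$

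Solving this inequality and using (9) repeatedly, we obtain

$$[(y^{p_{k-1}},\dots,y^P)]_w\le\frac{q^k}{1-q}\|G(x^0)-x^0\|_w. \tag{10}$$

By (P3), $\{y^p\}$ is a Cauchy sequence. Since $\psi_j(p)\to\infty$, the sequence $\{v^p\}$ has the same limit, which must therefore be $x^*$.

For $p\ge p_k$ and large $P$, both $x_j^p$ and $y_j^P$ are terms of $(y_j^{p_{k-1}},\dots,y_j^P)$. By (P3), $\|x^p-y^P\|_w$ is at most the left side of (10). Letting $P\to\infty$ gives (4). Q.E.D.

### 6.2. Two lemmas on sign sequences

We say that $\tau$ *follows* $\sigma$ if $\sigma(t)=\tau(t)$ at every switch $t$ of $\tau$.

**Lemma 6.2.** Let $\sigma^1,\dots,\sigma^k$ be sign sequences, and put $\varepsilon=\sum_l\big(T_\lambda(v)-V_\lambda(v,\sigma^l)\big)$. There is a sign sequence $\tau$ which follows every $\sigma^l$ and satisfies $V_\lambda(v,\tau)\ge T_\lambda(v)-\varepsilon$.

Proof: Let $u(t)$ be the number of indices $l$ with $\sigma^l(t)=1$. If $u$ never takes the value $0$ or $k$, put $\tau\equiv1$. Otherwise put $\tau(t)=1$ or $-1$ according as the last such value taken at or before $t$ is $k$ or $0$. Then $\tau$ follows every $\sigma^l$.

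The function $u'=u-(1+\tau)/2$ takes values in $\{0,\dots,k-1\}$. At each switch of $\tau$, the function $u$ moves in the same direction by at least one. Summing over a period, we get

$$\sum_t|u'(t)-u'(t-1)|=\sum_t|u(t)-u(t-1)|-W(\tau)\le\sum_lW(\sigma^l)-W(\tau).$$

For $l=1,\dots,k-1$, put $\tau^l(t)=1$ if $u'(t)\ge l$, and $\tau^l(t)=-1$ otherwise. The left side above equals $\sum_lW(\tau^l)$. Moreover $\tau+\sum_l\tau^l=2u-k=\sum_l\sigma^l$. Therefore

$$V_\lambda(v,\tau)+\sum_{l=1}^{k-1}V_\lambda(v,\tau^l)\ge\sum_{l=1}^kV_\lambda(v,\sigma^l)=kT_\lambda(v)-\varepsilon .$$

Since $V_\lambda(v,\tau^l)\le T_\lambda(v)$, the result follows. Q.E.D.

From now on, $s_{ij}$ denotes the sign of $a_{ij}$.

**Lemma 6.3.** Let $K$ be connected and not circular, with at most $m$ columns. Let sign sequences $\sigma_i$ and $\tau_j$ be attached to its rows and columns, such that $\tau_j$ follows $s_{ij}\sigma_i$ for all $(i,j)\in K$. Then, for every column $j_0$ of $K$,

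$$W(\tau_{j_0})\le m\sum_{(i,j)\in K}\big(W(\sigma_i)-W(\tau_j)\big). \tag{11}$$

Proof: Choose integer-valued functions $r_i,c_j$ with $\sigma_i=(-1)^{r_i}$ and $\tau_j=(-1)^{c_j}$, which increase by one at each switch and are otherwise constant. For $(i,j)\in K$, let $z_{ij}(t)=0$ if $s_{ij}\sigma_i(t)=\tau_j(t)$, and $z_{ij}(t)=1$ otherwise. Put

$$n_{ij}(t)=r_i(t)-c_j(t)-z_{ij}(t),$$

so that $(-1)^{n_{ij}(t)}=s_{ij}$. The increment $n_{ij}(t)-n_{ij}(t-1)$ is as follows.

- If neither sequence switches at $t$, it is $0$.
- If only $\sigma_i$ switches, it is $0$ or $2$.
- If only $\tau_j$ switches, then $z_{ij}(t-1)=1$ and $z_{ij}(t)=0$, so it is $0$.
- If both switch, then $z_{ij}(t-1)=z_{ij}(t)=0$, so it is $0$.

Over one period, $n_{ij}$ increases by $W(\sigma_i)-W(\tau_j)$. Call $t$ *singular* if some $n_{ij}$ changes at $t$. The number $S$ of singular times in a period is then at most half the sum in (11).

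We claim that $\tau_{j_0}$ switches at most $2m-2$ times in any integer interval $(a,b]$ containing no singular time. Suppose otherwise. All the $n_{ij}$ are constant on $[a,b]$. Hence the numbers of switches in $(a,b]$ of an adjacent row and column differ by at most one. Every column is at distance at most $2m-2$ from $j_0$ in $K$, so every $\tau_j$ switches in $(a,b]$. Consequently each $z_{ij}$ vanishes somewhere in $[a,b]$.

Let $\xi_i$ and $\zeta_j$ be the means of $r_i$ and $c_j$ over the integers of $[a,b]$. Then

$$n_{ij}\le\xi_i-\zeta_j<n_{ij}+1\quad\text{for all }(i,j)\in K .$$

After adding a small positive number to all the $\xi_i$, both inequalities are strict. Then $\sin\pi(\xi_i-\zeta_j)$ has the sign $(-1)^{n_{ij}}=s_{ij}$. This contradicts the noncircularity of $K$ and proves the claim.

If $S=0$, the claim and periodicity give $W(\tau_{j_0})=0$. Otherwise, cutting a period at the singular times gives $W(\tau_{j_0})\le(2m-1)S$. In both cases (11) holds. Q.E.D.

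### 6.3. The main estimate

**Lemma 6.4.** Let the row sums of $|A|$ be at most $1$, and let $G:D\to R^n$ be dominated by $A$. Let $v$ be a finite sequence in $D$, and put $y=G(v)$. There are numbers $D_{ij}\ge0$, defined for $a_{ij}\ne0$, such that

$$\Phi(y_i)\le\sum_{j:\,a_{ij}\ne0}|a_{ij}|\big(\Phi(v_j)-\tfrac12D_{ij}\big)\quad\text{for all }i. \tag{12}$$

Moreover, if $K$ is connected and not circular, with at most $m$ rows and $m$ columns, then every column $j_0$ of $K$ satisfies

$$\Phi(v_{j_0})\le36\,m^5\sum_{(i,j)\in K}D_{ij}. \tag{13}$$

Proof: For each $\lambda>0$ and each $i$, let $\sigma_i$ be the first maximizer of $V_\lambda(y_i,\cdot)$ in a fixed ordering of the sign sequences. Put

$$\varepsilon_{ij}(\lambda)=T_\lambda(v_j)-V_\lambda(v_j,s_{ij}\sigma_i)\ge0,\qquad D_{ij}=\int_0^\infty\varepsilon_{ij}(\lambda)\,d\lambda .$$

The function $\varepsilon_{ij}$ is piecewise affine. It vanishes for large $\lambda$, since $\sigma_i$ is then constant and $T_\lambda(v_j)=0$. Thus $D_{ij}$ is finite.

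We first show that

$$T_\lambda(y_i)\le\sum_{j:\,a_{ij}\ne0}|a_{ij}|\big(T_\lambda(v_j)-\tfrac12\varepsilon_{ij}\big). \tag{14}$$

If $\sigma_i$ is constant, the left side is zero and $\varepsilon_{ij}=T_\lambda(v_j)$, so (14) holds. Otherwise let $t_1<\dots<t_M$ be the switches of $\sigma_i$ in a period, let $t_{M+1}=t_1+N$, and put

$$u_{jk}=s_{ij}\sigma_i(t_k)\big(v_j(t_{k+1})-v_j(t_k)\big).$$

Changing one variable at a time and using domination, we get

$$\sigma_i(t_k)\big(y_i(t_{k+1})-y_i(t_k)\big)\le\sum_j|a_{ij}|\max\{u_{jk},0\}.$$

Since $\sum_j|a_{ij}|\le1$, it follows that

$$T_\lambda(y_i)\le\sum_j|a_{ij}|\cdot\frac12\Big(\sum_k(u_{jk}-\lambda)+\sum_k(|u_{jk}|-\lambda)\Big).$$

The first inner sum equals $T_\lambda(v_j)-\varepsilon_{ij}$. The second is at most $T_\lambda(v_j)$ by (8). This proves (14), and integration gives (12).

We turn to (13). Fix $\lambda$, and put $\eta=1/(6m^3)$ and $\delta=\eta\lambda$. For each column $j$ of $K$, put

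$$\varepsilon_j=\sum_{i:\,(i,j)\in K}\varepsilon_{ij},\qquad E_j=T_{\lambda-\delta}(v_j)+T_{\lambda+\delta}(v_j)-2T_\lambda(v_j).$$

By convexity, $E_j\ge0$. Lemma 6.2 gives a sequence $\tau_j$ which follows every $s_{ij}\sigma_i$ with $(i,j)\in K$, and satisfies $V_\lambda(v_j,\tau_j)\ge T_\lambda(v_j)-\varepsilon_j$. Evaluating $s_{ij}\sigma_i$ at level $\lambda-\delta$ and $\tau_j$ at level $\lambda+\delta$, we obtain

$$T_{\lambda-\delta}(v_j)\ge T_\lambda(v_j)-\varepsilon_j+\delta W(\sigma_i), \tag{15}$$

$$T_{\lambda+\delta}(v_j)\ge T_\lambda(v_j)-\varepsilon_j-\delta W(\tau_j). \tag{16}$$

Their sum gives $\delta\big(W(\sigma_i)-W(\tau_j)\big)\le E_j+2\varepsilon_j$. Now use (16) for a column $j_0$ of $K$, and then (11). Since each column has at most $m$ neighbors,

$$T_\lambda(v_{j_0})-T_{(1+\eta)\lambda}(v_{j_0})\le\varepsilon_{j_0}+\delta W(\tau_{j_0})\le m^2\sum_jE_j+3m^2\sum_{(i,j)\in K}\varepsilon_{ij}. \tag{17}$$

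Choose $j_0$ so that $f=\Phi(v_{j_0})$ is largest among the columns of $K$. Integrate (17) over $\lambda$, using $\int_0^\infty T_{c\lambda}\,d\lambda=\Phi/c$. This yields

$$\frac{\eta}{1+\eta}\,f\le m^3\,\frac{2\eta^2}{1-\eta^2}\,f+3m^2\sum_{(i,j)\in K}D_{ij}.$$

The difference between the two coefficients of $f$ is

$$\frac{\eta\,(1-\eta-2m^3\eta)}{1-\eta^2}\ge\frac\eta2=\frac1{12m^3}.$$

This proves (13) for the chosen column, and hence for all columns of $K$. Q.E.D.

### 6.4. Proofs of Propositions 2.1 and 2.3

For Proposition 2.1, let $U$ be the diagonal matrix whose entries form a positive right Perron vector of $|A|$. Replacing $A$ by $U^{-1}AU$, and $G(x)$ by $U^{-1}G(Ux)$, preserves signs and domination. It only rescales the weights. We may therefore assume that $P=|A|$ is stochastic. Let $\nu$ be its positive stationary row vector.

The numbers in (3) can be chosen independently on different components of the bipartite graph of nonzero positions. Hence some component $K$ is not circular. Fix a column $j_0$ of $K$.

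Let $v$ be a finite sequence in $D$. Apply Lemma 6.4 to $G/\kappa$, and put $f_j=\Phi(v_j)$ and $g_i=\Phi(G_i(v)/\kappa)$. By (12) and (13),

$$g\le Pf,\qquad \nu g\le\nu f-cf_{j_0},\qquad\text{where } c=\frac{\min_{(i,j)\in K}\nu_i|a_{ij}|}{72n^5}>0. \tag{18}$$

Since $P$ is irreducible, every row vector with zero sum has the form $z(P-I)$. Choose $z$ with $z(P-I)=(e^{j_0})^T-\nu$. Put $w=\nu+\delta z$, where $0<\delta\le c/2$ is so small that $\nu/2\le w\le2\nu$. By (18),

$$
\begin{aligned}
wg&=(w-\tfrac12\nu)g+\tfrac12\nu g\\
&\le wPf-\tfrac c2f_{j_0}\\
&=wf-\delta\,\nu f+(\delta-\tfrac c2)f_{j_0}\\
&\le(1-\tfrac\delta2)\,wf .
\end{aligned}
$$

Thus $[G(v)]_w\le\kappa\theta[v]_w$ with $\theta^2=1-\delta/2$. The quantities $w$ and $\theta$ depend only on $A$. Lemma 6.1 completes the proof.

For Proposition 2.3, define $f$ and $g$ in the same way, without rescaling. Sum (12) over $i$. The sets $K_l$ are disjoint and the column sums are at most $1$, so (13) gives

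$$\sum_ig_i\le\sum_jf_j-\frac a2\sum_l\sum_{(i,j)\in K_l}D_{ij}\le\Big(1-\frac a{72m^6}\Big)\sum_jf_j .$$

Lemma 6.1 applies again. Q.E.D.

### 6.5. Proof of Proposition 2.2

Fix an integer $L\ge1$. The numbers in (3) matter only modulo $2$, so we may take $\xi_i\in[0,2)$ and $\zeta_j\in[2L,2L+2)$. For $a_{ij}\ne0$, put $l_{ij}=-\lfloor\xi_i-\zeta_j\rfloor$. Then $l_{ij}\ge2L-1$ and $(-1)^{l_{ij}}=s_{ij}$.

We describe the schedule in real time. Component $i$ computes its $k$-th value $u_i(k)$ at time $k+\xi_i$, for $k\ge1$. This value becomes visible to all processors immediately after time $k+\zeta_i$. Each computation reads the latest visible values.

To put this in the form (1), list the distinct computation times as $t_0<t_1<\cdots$. Let $h^p$ be the set of components which compute at time $t_p$. Let $d_j(p)$ be one plus the step at which the latest visible value of component $j$ was computed, or $0$ if no computed value is visible.

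Since $\xi_j<\zeta_j$, we have $d_j(p)\le p$. Clearly $d_j$ is isotone. From time $2L+3$ onward, each latest visible value was computed less than $2L+3$ time units earlier. There are at most $n$ steps per unit of time, so the delays are bounded. The same observation gives $t_{p_{k+1}}\le t_{p_k}+2L+4$, and $t_0<3$.

Put $u_j(k)=0$ for $k\le0$. If $a_{ij}\ne0$, the value of component $j$ read at time $k+\xi_i$ is $u_j(k-l_{ij})$. Hence

$$u_i(k)=\sum_ja_{ij}u_j(k-l_{ij})+b_i,\qquad k\ge1. \tag{19}$$

Let $\gamma=1$ if $\rho\ge1$, and $\gamma=\rho^{1/(2L-1)}$ if $\rho<1$. Define

$$\Delta_i(k)=(-1)^{k-1}\gamma^{-k}\big(u_i(k)-u_i(k-1)\big),\qquad c_{ij}=|a_{ij}|\gamma^{-l_{ij}},$$

with $c_{ij}=0$ when $a_{ij}=0$. Then $\Delta(k)=0$ for $k\le0$ and $\Delta(1)=b/\gamma$. Since $(-1)^{l_{ij}}=s_{ij}$, subtracting consecutive instances of (19) gives

$$\Delta_i(k)=\sum_jc_{ij}\Delta_j(k-l_{ij}),\qquad k\ge2 .$$

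In particular, $\Delta(k)\ge0$ for all $k$.

Let $\nu$ be a positive left Perron vector of $|A|$. The choice of $\gamma$ gives $\sum_i\nu_ic_{ij}\ge\nu_j$. Put

$$Q(k)=\sum_{i,j}\nu_ic_{ij}\sum_{s=0}^{l_{ij}-1}\Delta_j(k-s).$$

For $k\ge2$,

$$Q(k)-Q(k-1)=\sum_{i,j}\nu_ic_{ij}\Delta_j(k)-\sum_i\nu_i\Delta_i(k)\ge0 .$$

Since $Q(1)>0$, the sequence $\Delta(k)$ does not tend to zero. If $\rho\ge1$, this proves (a).

For (b), choose $L$ so large that $q^{1/(2L+4)}<\gamma$, which is possible because $q<\rho$. Suppose that the error after $k$ macro-iterations were $O(q^k)$. The bound on $t_{p_k}$ would then give $u(k)-u(k-1)=O(q^{k/(2L+4)})$. Hence $\Delta(k)\to0$, a contradiction. Q.E.D.

### 6.6. Proofs of Propositions 3.1 and 3.2

Let $\mathcal I=(\frac12,\frac32)+2\mathbb Z$. By rescaling the circle to length two, $\chi_c(\Gamma)<4$ holds if and only if there are real numbers $\mu_i$ with $\mu_i-\mu_j\in\mathcal I$ for all adjacent $i,j$.

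With $\zeta_j'=\zeta_j+\frac32$, condition (3) for $A$ reads

$$\xi_i-\zeta_i'\in(-\tfrac12,\tfrac12)+2\mathbb Z\ \text{ for all }i,\qquad \xi_i-\zeta_j'\in\mathcal I\ \text{ for adjacent }i,j. \tag{20}$$

Given the $\mu_i$, the choice $\xi_i=\zeta_i'=\mu_i$ satisfies (20).

Conversely, suppose that (20) holds. Shift each $\zeta_i'$ by an even integer so that $|\xi_i-\zeta_i'|<\frac12$. For adjacent $i,j$, both $\xi_i-\zeta_j'$ and $\zeta_i'-\xi_j$ lie in $\mathcal I=-\mathcal I$. They differ by less than one, so they lie in the same component of $\mathcal I$. Their mean is $\mu_i-\mu_j$, where $\mu_i=(\xi_i+\zeta_i')/2$, and it also lies in $\mathcal I$. This proves Proposition 3.1.

For Proposition 3.2, first let $0<\omega<\omega_0$. The absolute slopes of $H$ are bounded by the entries of

$$\max\{1-\omega,\ \omega\beta-1\}\,I+\omega J .$$

This matrix has spectral radius less than one, so convergence follows from the classical theorem (see [2]).

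Now let $\omega\ge\omega_0$. Since $\omega>1$, (5) shows that $H$ is dominated by $A_\omega=(1-\omega\beta)I+\omega J$. This matrix is irreducible, has the sign pattern of Proposition 3.1, and satisfies

$$\rho(|A_\omega|)=\omega(\beta+\rho(J))-1 .$$

If $\chi_c(\Gamma)<4$, Proposition 2.2(a) gives (b).

If $\chi_c(\Gamma)\ge4$, apply Proposition 2.1 to $A_{\omega_0}$. The mapping $H$ is dominated by $\kappa A_{\omega_0}$, where

$$\kappa=\frac{\omega\beta-1}{\omega_0\beta-1}\ge\frac{\omega}{\omega_0}.$$

As $\omega$ decreases to $\omega_0$, the number $\kappa$ tends to $1$. Hence $\kappa\theta<1$ on some interval $[\omega_0,\omega_1)$, which proves (a). Q.E.D.

### 6.7. Proof of Proposition 4.1

Hatami and Tusserkani [15, proof of Theorem 1] showed that it is NP-hard to decide whether a graph has $\chi_c<4$. We may assume that the graph is connected and has an edge. Indeed, joining two components by an edge does not change the answer, since the coloring of one component can be rotated.

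Let $M$ be the adjacency matrix. Obtain $A$ by dividing each row of $M-I$ by the sum of the absolute values of its entries. Then $A$ is irreducible and $\rho(|A|)=1$. By Propositions 2.1, 2.2 and 3.1, the iteration converges for every schedule if and only if $\chi_c\ge4$. Q.E.D.
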